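\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\PEcv}{\mathrm{PE}_{\mathrm{cv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{How Correlations Influence\\ the Cross-Validated Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much $K$-fold cross validation can lose against the best
tuning parameter of the Lasso when the $p$ variables are correlated. Design
and noise are Gaussian, and the selected parameter is reused on the full
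sample in the usual way. In the worst case over all correlations, the
prediction error is inflated by a factor of exact order $1+(\log p)/K$. The
lower bound needs only two relevant variables. The upper bound holds, up to a
small remainder, for every nonsingular covariance matrix and every regression
vector, provided that the grid is fine, $K$ and $\log p$ are moderate compared
to the sample size, and the best error is below a small multiple of
$\sigma^2/\log p$. In this regime, cross validation is asymptotically optimal
for all correlations if and only if $K/\log p\to\infty$. At the boundary of the
regime, for fixed $K$ and a growing signal, the cross-validated Lasso can be
inconsistent although each of its $K$ training fits is consistent.
\end{abstract}

\section{Introduction}
Correlations among the variables change the best tuning parameter of the
Lasso. Hebiri and Lederer \cite{HL13} demonstrated this and, having no formula
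for the best value, pointed to cross validation. The same advice is given in
\cite{DHL17}. It raises the question whether cross validation does adapt to
arbitrary correlations. We show that the answer depends on the number of
folds, and that it is negative for every fixed number.\\

We work with the linear model
\begin{equation*}
Y=X\beta_0+\sigma\epsilon
\end{equation*}
with $n$ observations, at most $p$ variables and $\sigma>0$. As in the
simulations of \cite{HL13}, the rows of $X$ are independent
$\mathcal N(0,\Sigma)$ vectors, and $\epsilon$ is an independent standard normal
vector. The matrix $\Sigma$ is positive definite and otherwise arbitrary. The
Lasso \cite{Tib96} on a set $I$ of observations and the
\emph{prediction error} are
\begin{equation*}
\hat\beta^I_\lambda:=\argmin_\beta\Big\{\frac{\|Y_I-X_I\beta\|_2^2}{2|I|}
+\lambda\|\beta\|_1\Big\},\qquad
\PE(\beta):=(\beta-\beta_0)^T\Sigma(\beta-\beta_0).
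\end{equation*}
Split the sample into $K\geq2$ folds $I_1,\dots,I_K$ of equal size. Write
$\hat\beta_\lambda$ for the fit on all observations and $\hat\beta^{-k}_\lambda$
for the fit on the $m:=n-n/K$ observations outside $I_k$. Given a finite
deterministic grid $\Lambda\subset(0,\infty)$, cross validation selects
\begin{equation*}
\hat\lambda\in\argmin_{\lambda\in\Lambda}\sum_{k=1}^K
\|Y_{I_k}-X_{I_k}\hat\beta_\lambda^{-k}\|_2^2
\end{equation*}
and returns the \emph{refit} $\hat\beta_{\hat\lambda}$. This is the standard
procedure, see \cite{CLC21,FHT10}. We compare
\begin{equation*}
\PEcv:=\PE(\hat\beta_{\hat\lambda})\qquad\text{and}\qquad
\PE_*:=\min\{\PE(\hat\beta_\lambda):\lambda\in\Lambda,\ 2\lambda\leq\max\Lambda\}.
\end{equation*}
The top of the grid is excluded from $\PE_*$ because a training sample needs a
somewhat larger tuning parameter than the full sample.\\

Our first result is a design on which $\PEcv/\PE_*$ is at least of order
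$(\log p)/K$. On this design, cross validation selects a tuning parameter that
is good on every training sample, and the whole loss occurs in the refit. Our
second result is that no correlations are worse. It holds on fine grids, up to
a small remainder, as long as $\PE_*$ is small compared to $\sigma^2/\log p$ and
$n$ is large compared to $K$ and $\log p$. It involves no sparsity and no
eigenvalues of $\Sigma$. For uncorrelated variables, in contrast, the ratio is
bounded for every $K$.\\

Section~\ref{sec:known} recalls what is known. Section~\ref{sec:main} presents
the unfavorable design, then the bound for arbitrary designs, and then the
consequences for the number of folds. A discussion follows, and the proofs are
in the Appendix.\\

Throughout, $c$ and $C$ are positive absolute constants that may change from
line to line, and $\asymp$ is equality up to such constants. The grid has
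\emph{mesh} at most $\alpha$ if consecutive elements have ratio at most
$1+\alpha$. For a level $\kappa\in(0,1)$, we set
\begin{equation*}
L:=\log(ep),\qquad x:=\log(8K|\Lambda|/\kappa),\qquad
\omega:=\sigma\sqrt{x/n}.
\end{equation*}

\section{Known Bounds for the Cross-Validated Lasso}\label{sec:known}
The general theory of cross validation, see \cite{AC10,LM12}, gives oracle
inequalities for the training fits and their averages. It reaches the refit
only under stability assumptions. For the refitted Lasso, there are two kinds
of results.\\

\emph{Rate bounds} compare the error with a known rate. The closest work is by
Chetverikov, Liao and Chernozhukov \cite{CLC21}. For fixed $K$, Gaussian noise,
an $s$-sparse $\beta_0$, and eigenvalues of $\Sigma$ bounded away from zero and
infinity, they obtain a squared prediction error of order
$s\log(p)\log(pn)/n$. Slower rates for the constrained Lasso and for variants
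of cross validation are derived in \cite{CJ15,HM17}. None of these bounds
compares the error with $\PE_*$, which for correlated designs can be far from
the standard rates.\\

\emph{Exact asymptotics} are available when $p$ is proportional to $n$. Miolane
and Montanari \cite{MM21} show for independent Gaussian variables that
$K$-fold cross validation is nearly optimal when $K$ is large. See
\cite{SB26} for recent work in the proportional regime, and \cite{Kra09} for a
numerical study of a mismatch between training and full sample near $n=p$.\\

Lower bounds for correlated designs are given in \cite{DHL17,FS11,ZWJ17}. In
those examples every tuning parameter is bad, so they say nothing about how
the parameter is chosen. We need a design on which a good tuning parameter
exists and cross validation misses it.

\section{Cross Validation and Correlations}\label{sec:main}

\subsection{Cross Validation on an Expanded Design}
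We start with two independent relevant variables and add irrelevant variables
of the two kinds simulated in \cite{HL13}: a noisy copy and an equicorrelated
block.

\paragraph{The Design}
Let $Z_1,\dots,Z_{q+3}$ be independent and standard normal. For $a,\theta\in(0,1)$
and $s:=\sqrt{1-a^2}$, a row of the design consists of the variables
\begin{equation}\label{eq:design}
\begin{gathered}
X^{(1)}=\frac{Z_1+Z_2}{\sqrt2},\qquad X^{(2)}=\frac{Z_1-Z_2}{\sqrt2},\qquad
X^{(3)}=Z_1\cos\theta+Z_3\sin\theta,\\
X^{(j)}=aZ_1+sZ_j\qquad(4\leq j\leq q+3).
\end{gathered}
\end{equation}
All have variance one. We take $\beta_0=(b,b,0,\dots,0)^T/\sqrt2$, so that the
signal is $bZ_1$. The use of a third variable that undercuts two relevant ones
goes back to \cite{FS11}, and a block with a common factor appears in
\cite[Example~2]{DHL17}. The effect below comes from their competition.

\begin{theorem}\label{thm:lower}
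Let $K\leq cL$ and $xL^2\leq cn$. Let $\Lambda$ have mesh at most $1/(400K)$,
with $\min\Lambda\leq\frac12\sigma\sqrt{L/n}$ and
$\max\Lambda\geq3\sigma\sqrt{L/n}$. Let $R$ satisfy
\begin{equation*}
\frac{\max\{L,Kx\}}{n}\leq\frac{R}{\sigma^2}\leq
\min\Big\{\frac{\sqrt p}{n},\frac{c}{KL}\Big\}.
\end{equation*}
Then there is a design \eqref{eq:design} with at most $p$ variables,
$a=1/(20K)$ and $b\asymp R\sqrt{nL}/(K\sigma)$ such that, with probability at
least $1-C\kappa$,
\begin{equation*}
\PE_*\leq CR,\qquad\max_{k\leq K}\PE(\hat\beta_{\hat\lambda}^{-k})\leq CR,
\qquad\text{but}\qquad\PEcv\geq c\,\frac LK\,R .
\end{equation*}
On the same event, $\PE(\hat\beta_\lambda)\geq cLR/K$ for all $\lambda\in\Lambda$
with $\lambda\geq\hat\lambda$. If also $R\leq\sigma^2/L^2$, the bounds on $\PE_*$
and $\PEcv$ remain true for the in-sample error $\|X(\beta-\beta_0)\|_2^2/n$.
\end{theorem}

\paragraph{First Conclusions}
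For a signal of constant size, $b\asymp\sigma$, the best error is at most of
order $K\sigma^2/\sqrt{n\log p}$, while cross validation does not get below the
slow rate $\sigma^2\sqrt{(\log p)/n}$. For fixed $K$, $p\geq n^2$ and the largest
admissible $R$, the best error tends to zero and $\PEcv$ does not. Rules that
move to a larger tuning parameter, such as the one-standard-error rule, fail
as well.

Informally, the Lasso can pay for one unit of $Z_1$ in three ways. The relevant
variables cost $\sqrt2\lambda$. The noisy copy costs only about $\lambda$, but it
brings in the error $Z_3$. On $N$ observations, the block costs about
$(\lambda-\lambda_N)/a$ with $\lambda_N\asymp\sigma\sqrt{L/N}$, because its members
with the largest chance correlations with $\epsilon$ earn back most of their
penalty. In the window $\lambda_N<\lambda<(1+a)\lambda_N$, the block is cheapest,
and it predicts well since the $Z_j$ average out. Below the window the Lasso
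overfits, and above it the noisy copy enters. For $a$ a small multiple of $1/K$,
the windows for $N=m$ and $N=n$ are disjoint.

\subsection{Arbitrary Designs}
The factor $L/K$ cannot be exceeded.

\begin{theorem}\label{thm:upper}
Let $0<\eta\leq c$ and $xL(K+L)\leq\eta n$, and let $\Lambda$ have mesh at most
$\eta/L$. For every $\Sigma$ and $\beta_0$, the following holds with probability
at least $1-C\kappa$: if $\PE_*\leq\eta\sigma^2/L$, then
\begin{equation*}
\sqrt{\PEcv}\leq\Big(1+C\eta^{1/4}+C\sqrt{\frac LK}\Big)
\Big(\sqrt{\PE_*}+C\sigma\sqrt{\frac{Kx}{n}}\Big).
\end{equation*}
\end{theorem}
\noindent In Theorem~\ref{thm:lower} we have $\sigma^2Kx/n\leq R$, so the two
theorems match up to constants. Both are proved by a reduction to a sequence
model, which we describe next.

\paragraph{Two Measures in a Sequence Model}
Write $\Sigma=A^TA$ with a square matrix $A$. In the coordinates
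$u=A(\beta-\beta_0)$, the prediction error is $\|u\|_2^2$ and the penalty is
$f(u):=\|\beta_0+A^{-1}u\|_1$. For a standard normal vector $g$ and a noise level
$\tau$, let
\begin{gather*}
h_\lambda(y):=\argmin_u\big\{\tfrac12\|u-y\|_2^2+\lambda f(u)\big\},\\
r(\tau,\lambda)^2:=\me\|h_\lambda(\tau g)\|_2^2,\qquad
w(\tau,\lambda):=\me\ip{g}{h_\lambda(\tau g)}.
\end{gather*}
Thus $r^2$ is the risk, and $w$ measures how much noise is fitted.

\begin{lemma}\label{lem:seq}
Let $\tau,\lambda>0$, $r:=r(\tau,\lambda)$ and $w:=w(\tau,\lambda)$.
\begin{enumerate}[(i)]
\item The function $w(\cdot,\lambda)$ is continuous and nondecreasing, and it
vanishes at zero. Moreover, $\tau w\leq7Lr^2+3\tau^2$, and
$(r(\tau',\lambda)-r)^2\leq(\tau-\tau')w$ for $0<\tau'\leq\tau$.
\item If $|\tau'/\tau-1|\leq\alpha/L$ with $\alpha\leq1/30$, then
$|r(\tau',\lambda)-r|\leq C\sqrt\alpha\,(r+\tau)$.
\item For $\gamma\in[1/2,2]$, we have
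$|r(\gamma\tau,\gamma\lambda)-r|\leq|\gamma-1|\,r$ and
$\tau|w(\gamma\tau,\gamma\lambda)-w|\leq C|\gamma-1|(Lr^2+\tau^2)$.
\item With probability at least $1-e^{-x}$,
$|\ip g{h_\lambda(\tau g)}-w|\leq CL\sqrt x\,(r+\tau\sqrt x)$.
\end{enumerate}
\end{lemma}
\noindent The bound on $\tau w$ is a version, free of eigenvalue conditions, of
the sparsity bound in \cite{CLC21}. Part (i) explains the factor $L/K$.
Lowering the noise level by a fraction $1/K$ at a fixed $\lambda$ changes $r$ by
at most $\sqrt{\tau w/K}$, and $\tau w$ can be $L$ times larger than $r^2$.

\paragraph{Control of the Random Design}
For $N\in\{m,n\}$, let $\tau_N=\tau_N(\lambda)$ be the unique solution of
\begin{equation}\label{eq:fix}
\tau+\frac{w(\tau,\lambda)}N=\frac\sigma{\sqrt N},
\end{equation}
and let $r_N=r_N(\lambda):=r(\tau_N,\lambda)$. This is a simplified form of the
fixed point equations in \cite{CMW23,MM21}. We need it without conditions on
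the spectrum of $\Sigma$ and for errors that tend to zero. Given $\eta$, call
$\lambda$ \emph{$N$-regular} if
\begin{equation*}
\tau_N\geq\frac{\sigma}{2\sqrt N}\qquad\text{and}\qquad Lr_N^2\leq\eta\sigma^2 .
\end{equation*}
This property is deterministic.

\begin{lemma}\label{lem:refit}
If $\lambda$ is $m$-regular, then $\sigma/(2\sqrt n)\leq\tau_n\leq\tau_m$ and
$|r_n-r_m|\leq C(\sqrt{L/K}\,r_m+\omega)$.
\end{lemma}

\begin{proposition}\label{prop:transfer}
Let $0<\eta\leq c$ and $xL(K+L)\leq\eta n$. With probability at least
$1-C\kappa$, the following holds for all $\lambda\in\Lambda$ and for $I$ equal to
the full sample or to any training sample. Here $N:=|I|$ and
$d:=\PE(\hat\beta^I_\lambda)^{1/2}$.
\begin{enumerate}[(a)]
\item We have $r_N\leq C(d+\omega)$. If $L(d+\omega)^2\leq c\eta\sigma^2$, then
$\lambda$ is $N$-regular.
\item If $\lambda$ is $N$-regular or $m$-regular, then, with
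$E:=C(\eta^{1/4}r_N+\omega)$,
\begin{equation*}
|d-r_N|\leq E,\qquad
-E\leq\frac{\|X_I(\hat\beta_\lambda^I-\beta_0)\|_2}{\sqrt N}-r_N
\leq\frac{w(\tau_N,\lambda)}{\sqrt N}+E .
\end{equation*}
\item The averages $\bar d(\lambda)^2:=K^{-1}\sum_k\PE(\hat\beta^{-k}_\lambda)$
satisfy $\bar d(\hat\lambda)\leq(1+C\sqrt\eta)\,\bar d(\lambda)+C\sqrt K\omega$.
\end{enumerate}
\end{proposition}

\begin{remark}[Uncorrelated Designs]
If $\Sigma$ is diagonal, take $A$ diagonal. Then $h_\lambda$ acts on each
coordinate by a monotone function. For $\tau'\leq\tau$, each coordinate of
$h_\lambda(\tau'g)$ lies between those of $h_\lambda(\tau g)$ and
$h_\lambda(-\tau g)$. Hence $r_n^2\leq2r_m^2$ in Lemma~\ref{lem:refit}, and the
proof of Theorem~\ref{thm:upper} gives its bound with $1$ in place of
$\sqrt{L/K}$. The loss in Theorem~\ref{thm:lower} is therefore caused by the
correlations.
\end{remark}

\subsection{The Number of Folds}
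We now let $n\to\infty$. To be specific, let $\sigma=1$,
$n^2\leq p\leq\exp(n^{1/10})$ and $K\leq n^{1/10}$, and let $\Lambda$ consist of
the numbers $n^{-1}(1+1/n)^j$, $j\geq0$, that are at most $1$. Call a sequence of
models \emph{admissible} if $\PE_*\log p\to0$ in probability.

\begin{corollary}\label{cor}
In this setting, the following holds.
\begin{enumerate}[(a)]
\item For all admissible sequences, $\PEcv\to0$ in probability. For every
fixed $K$, there is a sequence with $\PE_*=O_P(1/\log p)$ and $\PEcv\geq c/K^2$
with probability tending to one.
\item $\PEcv=O_P(\PE_*+n^{-3/4})$ for all admissible sequences if and only if
$\log p=O(K)$.
\item $\PEcv\leq(1+o_P(1))(\PE_*+n^{-3/4})$ for all admissible sequences if and
only if $\log p=o(K)$.
\end{enumerate}
\end{corollary}

\section{Discussion}
The usual argument for five or ten folds is that a training sample is nearly
as large as the full sample. For the best attainable error, the proof of
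Theorem~\ref{thm:upper} confirms this argument. For the error at a given
tuning parameter, it is wrong. Correlations can confine the good tuning
parameters to a window of relative width $1/\log p$, while the refit shifts
this window by a relative amount of order $1/K$. In the regime studied here,
about $\log p$ folds are necessary and sufficient to keep the loss bounded.

These are worst-case statements, and we do not claim that the design
\eqref{eq:design} is typical. Our proofs use Gaussian designs and deterministic
grids, and they do not cover best errors above $\sigma^2/\log p$. We have not
tried to optimize the constants.

\section*{Appendix}
We write $\|\cdot\|$ for the Euclidean norm and $\|U\|_{(y)}:=(\me|U|^y)^{1/y}$.
Besides Stein's formula and Bernstein's inequality, we use three known facts.
\begin{enumerate}[(F1)]
\item For a locally Lipschitz $F$ and $y\geq2$, we have
$\|F(g)-\me F(g)\|_{(y)}\leq C\sqrt y\,\big\|\|\nabla F(g)\|\big\|_{(y)}$
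\cite{Pis86}. By Markov's inequality, $|F(g)-\me F(g)|$ exceeds $e$ times this
bound with probability at most $e^{-y}$.
\item Let $H$ have $M$ rows and independent standard normal entries. Let $T$
be bounded and $W(T):=\me\sup_{v\in T}\ip gv$. With probability at least
$1-2e^{-x}$, we have
$\sup_{v\in T}\big|\|Hv\|-\sqrt M\|v\|\big|\leq C(W(T)+\sqrt x\sup_{v\in T}\|v\|)$
\cite{LMPV17}.
\item For a design of full column rank, the Lasso fit is a Lipschitz function
of the response, and its Jacobian is almost everywhere the projection onto the
span of the active columns \cite{ZHT07}. For a design with $N$ rows and a
Lebesgue density, the Lasso is almost surely unique and has at most $N$ nonzero
entries \cite{Tib13}.
\end{enumerate}
Like every proximal map, $h=h_\lambda$ satisfies
\begin{equation}\label{eq:firm}
\|h(y)-h(y')\|^2\leq\ip{y-y'}{h(y)-h(y')},
\end{equation}
and it is the gradient of
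$\Phi(y):=\max_u\{\ip yu-\frac12\|u\|^2-\lambda f(u)\}$.

For a set $S$ of variables, let $Q_S$ be the projection onto the span of
$A\beta_0$ and the columns of $A$ in $S$. Put
$\xi:=\max_S\{\|Q_Sg\|^2/4-L|S|\}\geq0$. Then
\begin{equation}\label{eq:sparse}
\|Q_Sg\|^2\leq4(L|S|+\xi)\ \text{ for all }S,\qquad
\me e^\xi\leq\sum_S2^{(|S|+1)/2}(ep)^{-|S|}\leq3 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:seq}]
Let $u:=h_\lambda(\tau g)$. Then $A\beta_0+u$ is the Lasso fit for the design $A$
and the response $A\beta_0+\tau g$. Let $S$ be its active set and $P$ the
projection in (F3). We have $Q_Su=u$, and Stein's formula gives $w=\tau\me|S|$.

(i) Continuity and $w(0,\lambda)=0$ are clear. By \eqref{eq:firm},
\begin{equation*}
\me\|h_\lambda(\tau'g)-u\|^2\leq(\tau-\tau')(w-w(\tau',\lambda)).
\end{equation*}
This gives the monotonicity and the last claim. By \eqref{eq:sparse} and the
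Cauchy--Schwarz inequality,
$w\leq2r\sqrt{Lw/\tau+2}\leq w/2+2Lr^2/\tau+3r$. Hence
$\tau w\leq4Lr^2+6r\tau\leq7Lr^2+3\tau^2$.

(ii) Let $r':=r(\tau',\lambda)$. For $\tau'\leq\tau$, the claim follows from (i).
For $\tau'>\tau$, (i) gives $|r'-r|\leq\sqrt{7\alpha}\,r'+\sqrt{3\alpha}\,\tau'$,
and the claim follows because $\sqrt{7\alpha}\leq1/2$.

(iii) Since $\tau g-u\in\lambda\partial f(u)$, we have
$u=h_{\gamma\lambda}(\gamma\tau g-(\gamma-1)u)$. Thus
$u':=h_{\gamma\lambda}(\gamma\tau g)$ satisfies $\|u'-u\|\leq|\gamma-1|\|u\|$, which
proves the first claim. If $S'$ is the active set of $u'$, then
$\me|S\cup S'|\leq C(Lr^2/\tau^2+1)$ by (i). By \eqref{eq:sparse},
$|\me\ip g{u'-u}|\leq C|\gamma-1|\,r\,(Lr/\tau+\sqrt L)$, which proves the second.

(iv) The map $g\mapsto g+h_\lambda(\tau g)/\tau$ is Lipschitz and injective, with
Jacobian determinant $2^{|S|}$. A change of variables in the Gaussian integral
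gives
\begin{equation*}
\me\exp\Big(|S|\log2-\frac{\ip gu}\tau-\frac{\|u\|^2}{2\tau^2}\Big)\leq1 .
\end{equation*}
Let $\xi'$ be the positive part of the exponent, so that $\me e^{\xi'}\leq2$. With
$U:=\|u\|/\tau$ and $B:=\|Q_Sg\|$, we get from \eqref{eq:sparse} that
$B^2\leq6L(BU+U^2/2+\xi')+4\xi$. Hence $B\leq C(LU+\sqrt{L\xi'}+\sqrt\xi)$. As $U$
is $1$-Lipschitz in $g$, we have $\|U\|_{(x)}\leq r/\tau+C\sqrt x$. The gradient of
$\ip gu$ is $u+\tau Pg$, and its norm is at most $\tau(U+B)$. Now apply (F1).
\end{proof}

Since $w(\cdot,\lambda)$ is nondecreasing, we have for all $\tau>0$
\begin{equation}\label{eq:slope}
\tau-\tau_N(\lambda)\ \text{ lies between }\ 0\ \text{ and }\
\tau+\frac{w(\tau,\lambda)}N-\frac\sigma{\sqrt N}.
\end{equation}
We also use repeatedly that
\begin{equation}\label{eq:mn}
\frac1m-\frac1n=\frac1{Km},\qquad
\frac1{2K\sqrt m}\leq\frac1{\sqrt m}-\frac1{\sqrt n}\leq\frac1{K\sqrt m}.
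\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:refit}]
Let $w_m:=w(\tau_m,\lambda)$. Regularity and \eqref{eq:fix} give
$w_m\leq\sigma\sqrt m/2$. By \eqref{eq:mn},
\begin{equation*}
\tau_m+\frac{w_m}n-\frac\sigma{\sqrt n}
=\frac\sigma{\sqrt m}-\frac\sigma{\sqrt n}-\frac{w_m}{Km}
\in\Big[0,\frac{2\tau_m}K\Big].
\end{equation*}
So $0\leq\tau_m-\tau_n\leq2\tau_m/K$ by \eqref{eq:slope}, and
$\tau_n\geq\sigma/\sqrt n-w_m/n\geq\sigma/(2\sqrt n)$. Finally,
Lemma~\ref{lem:seq}(i) gives $(r_n-r_m)^2\leq(2/K)(7Lr_m^2+3\tau_m^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We fix $\lambda$ and $I$ and exclude events of total probability $Ce^{-x}$. A
union bound then completes the proof. Let $\tau:=\tau_N$, $r:=r_N$,
$w:=w(\tau,\lambda)$ and $\bar r:=r+\omega$. Note that $\tau\sqrt x\leq\sqrt2\,\omega$.
We separate the direction of the noise and treat the rest of the design as a
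sketch of the Hessian, in the spirit of \cite{PW16}.

\emph{A basic inequality.}
Write $X_I=GA$ with a standard normal matrix $G$, and rotate the observations
so that $\epsilon_I$ points along the first axis. Let $g$ be the first row of the
rotated $G$, and let $H$ consist of the other $N-1$ rows. Then $g$ and $H$ are
standard normal, and $g$, $H$ and $\hat\sigma:=\sigma\|\epsilon_I\|/\sqrt N$ are
independent. Put $\ip yv_H:=\ip{Hy}{Hv}/N$ and $|v|_H^2:=\ip vv_H$. The vector
$\hat u:=A(\hat\beta^I_\lambda-\beta_0)$ minimizes
\begin{equation*}
y\mapsto\tfrac12\big(\hat\sigma-\ip gy/\sqrt N\big)^2+\tfrac12|y|_H^2+\lambda f(y).
\end{equation*}
Set $u:=h_\lambda(\tau g)$, $v:=\hat u-u$, $\ell:=\ip gv/\sqrt N$ and, using
\eqref{eq:fix},
\begin{equation*}
e_0:=\hat\sigma-\sqrt N\tau-\frac{\ip gu}{\sqrt N}
=\hat\sigma-\sigma-\frac{\ip gu-w}{\sqrt N}.
\end{equation*}
The function $D(y):=\lambda f(u+y)-\lambda f(u)-\ip{\tau g-u}y$ is convex and
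nonnegative, and $D(0)=0$. Optimality of $\hat u$ means that
$\tau g+(e_0-\ell)g/\sqrt N-H^TH\hat u/N\in\lambda\partial f(\hat u)$. Hence
$D(v)\leq(e_0-\ell)\ell+\ip uv-\ip{\hat u}v_H$, and so
\begin{equation}\label{eq:basic}
D(v)+|v|_H^2+\ell^2/2\leq e_0^2/2+\ip uv-\ip uv_H .
\end{equation}
By (F1), (F2), \eqref{eq:sparse}, Lemma~\ref{lem:seq}(iv) and $xL^2\leq\eta n$, we
may assume that
\begin{equation}\label{eq:event}
\begin{gathered}
\big|\|u\|-r\big|\leq C\omega,\qquad|u|_H^2\leq2\|u\|^2,\qquad\xi\leq x,\\
|\ip gu-w|\leq C\sqrt{\eta N}\,\bar r,\qquad|e_0|\leq C(\sqrt\eta\,r+\omega).
\end{gathered}
\end{equation}

\emph{Proof of (a).}
We have $|v|_H^2+\ip uv_H\geq-|u|_H^2/4\geq-\|u\|^2/2$ and
$\ip uv\leq d^2-\frac34\|u\|^2$. Thus \eqref{eq:basic} gives
$\ell^2/2+\|u\|^2/4\leq e_0^2/2+d^2$. For small $\eta$, it follows from
\eqref{eq:event} that $r+|\ell|\leq C(d+\omega)$. By (F3) and \eqref{eq:sparse},
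$|\ip g{\hat u}|\leq2d\sqrt{LN+x}$. Therefore,
\begin{equation*}
\sigma-\sqrt N\tau=\frac w{\sqrt N}
\leq\frac{|\ip g{\hat u}|}{\sqrt N}+|\ell|+C\sqrt\eta\,\bar r
\leq C\sqrt L\,(d+\omega).
\end{equation*}
These two bounds imply (a).

\emph{Proof of (b).}
Let $\delta:=C_1\sqrt\eta$ with a large absolute constant $C_1$, and let
$\gamma:=\bar r/(\delta\sqrt N)$ and $\bar\tau^2:=\tau^2+\gamma^2$. We first show that
\begin{equation}\label{eq:wbar}
w(\bar\tau,\lambda)\leq\delta^2N\tau .
\end{equation}
Let $\lambda$ be $M$-regular, where $M\in\{m,N\}$. By Lemma~\ref{lem:refit},
$\tau\leq\tau_M$, and both are of order $\sigma/\sqrt n$. Lemma~\ref{lem:seq}(i)
gives $w(\tau_M,\lambda)\leq C\eta n\tau_M$ and then
$(r-r_M)^2\leq C\eta n(\tau_M^2-\tau^2)$. Consequently,
$\bar r^2\leq C\eta n(\tau_M^2-\tau^2+\tau_M^2/L)$. For large $C_1$, this yields
$\bar\tau\leq\tau':=(1+1/(30L))\tau_M$. By Lemma~\ref{lem:seq}(i) and (ii),
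$\tau'w(\tau',\lambda)\leq CL(r_M^2+\tau_M^2)\leq C\eta\sigma^2$. This proves
\eqref{eq:wbar}.

Next, take an absolute constant $B$ such that $\|u\|,|e_0|\leq B\bar r$ on
\eqref{eq:event}, and let
\begin{equation*}
T:=\{y:\|y\|^2\leq B^2\bar r^2,\ D(y)\leq B^2\bar r^2\}.
\end{equation*}
This set depends only on $g$. For an independent standard normal $g'$,
\begin{equation*}
\max_y\big\{\gamma\ip{g'}y-\tfrac12\|y\|^2-D(y)\big\}
=\Phi(\tau g+\gamma g')-\Phi(\tau g)-\gamma\ip{g'}u .
\end{equation*}
Hence $\gamma W(T)\leq\frac32B^2\bar r^2+\Delta(g)$, where
$\Delta(g):=\me_{g'}\Phi(\tau g+\gamma g')-\Phi(\tau g)$. By \eqref{eq:wbar},
\begin{equation*}
\me\Delta=\int_\tau^{\bar\tau}w(t,\lambda)\,dt
\leq\frac{\gamma^2}{2\tau}w(\bar\tau,\lambda)\leq\frac{\bar r^2}2 .
\end{equation*}
Moreover, $\|\nabla\Delta\|\leq\tau\Gamma$ with
$\Gamma(g):=\me_{g'}\|h_\lambda(\tau g+\gamma g')-h_\lambda(\tau g)\|$. The function
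$\Gamma$ is $2\tau$-Lipschitz, and \eqref{eq:firm} gives
\begin{equation*}
\me\Gamma^2\leq\gamma\,\me\ip{g'}{h_\lambda(\tau g+\gamma g')}
=\gamma^2w(\bar\tau,\lambda)/\bar\tau\leq\bar r^2 .
\end{equation*}
So $\|\Gamma\|_{(x)}\leq C\bar r$ by (F1). Applying (F1) again, we may assume
that $\Delta\leq C\bar r^2$. Then $W(T)\leq C\delta\sqrt N\,\bar r$.

Now apply (F2), conditionally on $g$, to $T\cup(u+T)$. Since
$\sqrt{x/N}\leq C\delta$, we get $\big||y|_H-\|y\|\big|\leq C\delta\bar r$ on this
set. By polarization, $|\ip uy-\ip uy_H|\leq C\delta\bar r^2$ for $y\in T$. By
convexity, \eqref{eq:basic} remains true with $(tv,t\ell)$ in place of $(v,\ell)$
for $t\in[0,1]$. Whenever $tv\in T$, we thus have
\begin{equation*}
D(tv)+\|tv\|^2+t^2\ell^2/2\leq e_0^2/2+C\delta\bar r^2<B^2\bar r^2,
\end{equation*}
provided that $\eta$ is small. By continuity, $tv\in T$ for all $t\in[0,1]$. The
case $t=1$ gives $\|v\|+|\ell|\leq C(\eta^{1/4}r+\omega)$. With \eqref{eq:event},
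this proves the first claim of (b). The second follows from the same bounds
and the identity
\begin{equation*}
\|X_I(\hat\beta_\lambda^I-\beta_0)\|^2/N=|\hat u|_H^2+\big(\ell+\ip gu/\sqrt N\big)^2 .
\end{equation*}

\emph{Proof of (c).}
This is the usual hold-out argument. Let $d_k^2:=\PE(\hat\beta_\lambda^{-k})$. Given
the training sample, the residuals on $I_k$ are $\sigma\epsilon_i-d_k\zeta_i$ with
independent standard normal $\epsilon_i,\zeta_i$. Subtract the mean of the
$\sigma^2\epsilon_i^2$, which does not depend on $\lambda$, from their mean square.
By Bernstein's inequality, we may assume that the result is within
$C\sqrt{Kx/n}\,(d_k^2+\sigma d_k)$ of $d_k^2$. The average over $k$ is then within
$C\sqrt\eta\,\bar d(\lambda)^2+C\sqrt K\omega\,\bar d(\lambda)$ of
$\bar d(\lambda)^2$. Compare $\hat\lambda$ with $\lambda$ and complete the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
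Replacing $\eta$ by a constant multiple, we may assume that $L\PE_*$ and
$LK\omega^2$ are at most $c_1\eta\sigma^2$, where $c_1$ is as small an absolute
constant as we need. We work on the event of Proposition~\ref{prop:transfer}.
Let $\lambda_*$ attain $\PE_*$, and put $\tau_*:=\tau_n(\lambda_*)$,
$r_*:=r_n(\lambda_*)$ and $w_*:=w(\tau_*,\lambda_*)$. By parts (a) and (b),
$\lambda_*$ is $n$-regular and $r_*\leq(1+C\eta^{1/4})\sqrt{\PE_*}+C\omega$.
Lemma~\ref{lem:seq}(i) gives $w_*\leq C\eta\sigma\sqrt n$, so that
$\tau_*\geq(1-C\eta)\sigma/\sqrt n$.

We first find a good tuning parameter for the training samples. Consider
\begin{equation*}
\psi(\gamma):=\gamma\tau_*+\frac{w(\gamma\tau_*,\gamma\lambda_*)}m-\frac\sigma{\sqrt m},
\qquad1\leq\gamma\leq2 .
\end{equation*}
By Lemma~\ref{lem:seq}(iii), $\psi$ is $C\tau_*$-Lipschitz. By \eqref{eq:mn},
$\psi(1)=\sigma/\sqrt n-\sigma/\sqrt m+w_*/(Km)\leq0$, while
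$\psi(2)\geq2\tau_*-\sigma/\sqrt m>0$. Hence $\psi$ has a zero $\gamma_0$, and
$\gamma_0\leq\sigma/(\sqrt m\,\tau_*)\leq1+1/K+C\eta$. As $2\lambda_*\leq\max\Lambda$,
there is a grid point $\lambda'=\gamma\lambda_*$ with $1\leq\gamma\leq\gamma_0$ and
$\gamma_0-\gamma\leq2\eta/L$. By \eqref{eq:slope},
$|\tau_m(\lambda')-\gamma\tau_*|\leq|\psi(\gamma)|\leq C\eta\tau_*/L$. Now
Lemma~\ref{lem:seq}(ii) and (iii) give
\begin{equation*}
r_m(\lambda')\leq(1+1/K+C\sqrt\eta)\,r_*+C\omega .
\end{equation*}
In particular, $\lambda'$ is $m$-regular.

By parts (b) and (c) of the proposition,
\begin{equation*}
\bar d(\hat\lambda)\leq(1+1/K+C\eta^{1/4})\sqrt{\PE_*}+C\sqrt K\omega .
\end{equation*}
Some fold has $\PE(\hat\beta^{-k}_{\hat\lambda})\leq\bar d(\hat\lambda)^2$. Parts (a)
and (b) for this fold show that $\hat\lambda$ is $m$-regular and that
$r_m(\hat\lambda)$ obeys the last bound, with a larger $C$. Lemma~\ref{lem:refit}
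and part (b) for the full sample conclude the proof.
\end{proof}

\paragraph{The Design \eqref{eq:design} in the Sequence Model}
Let $C_0$ be a sufficiently large absolute constant, and suppose that
\begin{equation*}
C_0/L\leq a\leq1/40,\qquad L\leq J:=nR/\sigma^2\leq\sqrt p .
\end{equation*}
In particular, $p$ is large. Put $q:=\lfloor(p-3)/2\rfloor$,
$\tau_0:=\sigma/\sqrt n$ and $M_j(y):=q\,\me(\zeta-y)_+^j$ for a standard normal
$\zeta$ and $j=1,2$. Writing $M_j(y)$ as an integral over $\zeta-y$ shows that
\begin{equation}\label{eq:mills}
M_j(y)\asymp q\,y^{-j-1}e^{-y^2/2},\qquad
M_j(y+y')\leq e^{-yy'}M_j(y)\qquad(y\geq1,\ y'\geq0).
\end{equation}
Define $t$, $b$ and $\theta$ by
\begin{equation*}
M_2(t)=J,\qquad b=(a/s)\,\tau_0M_1(t),\qquad b\sin^2\theta=t\tau_0 .
\end{equation*}
Then $0.9L\leq t^2\leq2L$ and $M_1(t)\asymp tJ$. It follows that $b\asymp a\tau_0tJ$,
that $\sin^2\theta\asymp1/(aJ)\leq1/C_0$ is small, and that
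$b^2\sin^2\theta\asymp aLR$.

\begin{lemma}\label{lem:window}
For this design, the following holds with $z:=\lambda/(s\tau)$ and with constants
that do not depend on $C_0$.
\begin{enumerate}[(i)]
\item If $\tau\geq\tau_0/2$ and $z\leq(1-3a)t$, then $r(\tau,\lambda)^2\geq caLR$.
\item If $\tau_0/2\leq\tau\leq2\tau_0$ and $1+a/4\leq z/t\leq1+a/2$, then
$r(\tau,\lambda)^2\leq CR$.
\item If $\tau\leq\tau_0$ and $\lambda\geq(1+3a)st\tau_0$, then
$r(\tau,\lambda)^2\geq caLR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take as columns of $A$ the coefficient vectors in \eqref{eq:design}. Let
$u=A(\beta-\beta_0)=h_\lambda(\tau g)$ and $\varrho:=\tau g-u$. With
$V:=(a/s)\sum_{j\geq4}u_j$, we have $u_j=s\beta_j$ for $j\geq4$ and
\begin{equation*}
b+u_1=\frac{\beta_1+\beta_2}{\sqrt2}+\beta_3\cos\theta+V,\qquad
u_2=\frac{\beta_1-\beta_2}{\sqrt2},\qquad u_3=\beta_3\sin\theta .
\end{equation*}
The solution is characterized by $A^T\varrho\in\lambda\partial\|\beta\|_1$. The first
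two of these conditions imply $|\varrho_1|\leq\sqrt2\lambda$. Those for $j\geq4$ say
that
\begin{equation}\label{eq:soft}
u_j=\tau\operatorname{sign}(g_j+y)\,(|g_j+y|-z)_+,\qquad
y:=\frac{a\varrho_1}{s\tau},
\end{equation}
where $|y|\leq\sqrt2\,az$.

(i) Here $z+|y|\leq(1-a)t$. By \eqref{eq:soft} and \eqref{eq:mills},
\begin{equation*}
r^2\geq2\tau^2M_2((1-a)t)\geq2\tau^2e^{(1-a)at^2}J\geq caLR .
\end{equation*}

(ii) We construct a solution with $\beta_1=\beta_2=\beta_3=0$. Let
$y_1:=z-t+2/t$, so that $y_1\leq0.6\,at$. For $0\leq y\leq y_1$, define $u_j$,
$j\geq4$, by \eqref{eq:soft}, and let $V(y)$ be the resulting value of $V$. Then
$|u_j|\leq\tau(|g_j|-t+2/t)_+$. By \eqref{eq:mills}, $M_2(t-2/t)\leq CJ$, so the
variance of $V(y)$ is at most $Cb^2/(t^2J)$. Moreover, $\me V(0)=0$ and
\begin{equation*}
\me V(y_1)=(a/s)\,\tau\,\big(M_1(t-2/t)-M_1(z+y_1)\big)
\geq5(a/s)\,\tau M_1(t)\geq5b/2 .
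\end{equation*}
With probability at least $1/2$, we therefore have
\begin{equation*}
V(0)\leq\frac b2,\quad V(y_1)\geq\frac{3b}2,\quad
\max_{j\leq3}|g_j|\leq\frac t{10},\quad
\sum_{j\geq4}\Big(|g_j|-t+\frac2t\Big)_+^2\leq CJ .
\end{equation*}
On this event $\tau|g_1|\leq b/2$, so some $y\in[0,y_1]$ solves
$V(y)+s\tau y/a=b+\tau g_1$. For the corresponding $\beta$, we get
$\varrho_1=s\tau y/a\in[0,0.6\lambda]$ and $|\varrho_2|,|\varrho_3|\leq0.11\lambda$.
Hence all optimality conditions hold. Since $|u_1|\leq\lambda$ and $u_2=u_3=0$, we
obtain $\|u\|^2\leq C\tau_0^2(t^2+J)\leq CR$ on this event. The variance of $\|u\|$
is at most $C\tau^2$ by (F1), and thus $r^2\leq CR$.

(iii) Here $\lambda\geq t\tau_0$ and $z-|y|\geq(1+a)t$. By \eqref{eq:soft} and
\eqref{eq:mills}, $\me|V|\leq2be^{-at^2}\leq b/16$. With probability at least
$1/4$, we thus have $|V|\leq b/4$ and $g_3\geq0$. We claim that
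$\|u\|\geq b\sin\theta/9$ on this event, which proves (iii). Otherwise, $|u_1|$,
$|u_2|$ and $|\beta_3|$ are below $b/9$. Then
$(\beta_1+\beta_2)/\sqrt2>b/2>|u_2|$, so $\beta_1,\beta_2>0$ and
$\varrho_1=\sqrt2\lambda$. The condition for the third variable gives
$\sqrt2\lambda\cos\theta+(\tau g_3-u_3)\sin\theta\leq\lambda$. As $\theta$ is small,
$u_3\geq\lambda/(3\sin\theta)\geq b\sin\theta/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the above design with $a=1/(20K)$. We work on the event of
Proposition~\ref{prop:transfer}, with $\eta$ a small absolute constant. We choose
$C_0$ large, and then the constant $c$ in the assumptions of the theorem small.

For $N\in\{m,n\}$, the assumptions on the grid provide $\lambda_N\in\Lambda$ with
\begin{equation*}
1+\frac a4\leq\frac{\lambda_N\sqrt N}{st\sigma}\leq1+\frac a3,
\end{equation*}
and $2\lambda_n\leq\max\Lambda$. Apply Lemma~\ref{lem:window}(ii) and
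Lemma~\ref{lem:seq}(i) at the noise level $\sigma/\sqrt N$. They give
\begin{equation}\label{eq:wsmall}
\frac{w(\tau_N(\lambda_N),\lambda_N)}{\sqrt N}
\leq\frac{w(\sigma/\sqrt N,\lambda_N)}{\sqrt N}
\leq\frac{CLR}\sigma\leq\frac{a\sigma}{10}.
\end{equation}
Thus $\tau_N(\lambda_N)\geq(1-a/10)\sigma/\sqrt N$, and
Lemma~\ref{lem:window}(ii) also applies at $\tau_N(\lambda_N)$. So
$r_N(\lambda_N)^2\leq CR$, and $\lambda_N$ is $N$-regular.

Since $K\omega^2\leq R$, parts (b) and (c) of Proposition~\ref{prop:transfer} give
$\PE_*\leq CR$ and $\bar d(\hat\lambda)^2\leq CR$. By part (a) for the best fold,
$\hat\lambda$ is $m$-regular and $r_m(\hat\lambda)^2\leq CR$. By part (b), all $K$
training fits then have error at most $CR$. These constants do not depend on
$C_0$.

Lemma~\ref{lem:seq}(i) and \eqref{eq:fix} now give
$\tau_m(\hat\lambda)\geq(1-a)\sigma/\sqrt m$. As $aL\geq C_0$,
Lemma~\ref{lem:window}(i) forces $\hat\lambda>(1-3a)st\,\tau_m(\hat\lambda)$. Using
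$\sqrt{n/m}\geq1+1/(2K)=1+10a$, we arrive at
\begin{equation*}
\hat\lambda\geq(1-4a)(1+10a)\,st\tau_0\geq(1+3a)\,st\tau_0 .
\end{equation*}
For every $\lambda\geq\hat\lambda$, Lemma~\ref{lem:window}(iii) yields
$r_n(\lambda)^2\geq caLR$, because $\tau_n(\lambda)\leq\tau_0$. Since $\omega^2\leq R$
and $aL$ is large, Proposition~\ref{prop:transfer}(a) gives
$\PE(\hat\beta_\lambda)\geq caLR$ for all such $\lambda\in\Lambda$.

For the in-sample error, apply the second claim of
Proposition~\ref{prop:transfer}(b) to $\hat\lambda$ and to $\lambda_n$. For the
latter, \eqref{eq:wsmall} bounds the additional term by $C\sqrt R$ when
$R\leq\sigma^2/L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\kappa=1/n$, so that $x\asymp\log n$ and $(K+L)\omega^2=o(n^{-3/4})$. For an
admissible sequence, Theorem~\ref{thm:upper} applies with $\eta\to0$ slowly. This
gives the first claim of (a) and sufficiency in (b) and (c).
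Theorem~\ref{thm:lower} with $R=c/(KL)$ gives the second claim of (a). With
$R=n^{-1/2}$, it shows that the bounds in (b) and (c) fail for an admissible
sequence if $K/L\to0$ along a subsequence.

It remains to disprove the bound in (c) when $K/L$ has a finite positive limit
along a subsequence. From now on, constants may depend on this limit and on
$C_0$. Let $R=n^{-1/2}$ and $\eta=n^{-1/10}$. Take the above design with $a=C_0/L$,
and add $k\leq q$ independent irrelevant variables of variance one. The risk in
the sequence model at the noise level $\tau_0$ is then
\begin{equation*}
\Psi_k(\lambda)=\Psi_0(\lambda)+k\,\nu(\lambda),\qquad
\nu(\lambda):=2\tau_0^2M_2(\lambda/\tau_0)/q .
\end{equation*}
The function $F(k):=\inf_\lambda\Psi_k(\lambda)$ is concave and nondecreasing. By
Lemma~\ref{lem:window}(ii) and $s(1+a/4)\geq1$, we have $F\leq C_2R$ with $C_2$
independent of $C_0$. For large $C_0$, Lemma~\ref{lem:window}(i) and (iii) show
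that $\Psi_k(\lambda)\leq2C_2R$ implies $\lambda/\tau_0=t+O(1/t)$, and hence
$q\nu(\lambda)\asymp R$ by \eqref{eq:mills}.

We choose $k$ so that all near-minimizers have almost the same $\nu$. Fix a
large integer $M$ and let $l:=\lfloor q/M\rfloor$. The increments
$\Delta_i:=F((i+1)l)-F(il)$, $0\leq i<M$, are nonincreasing and lie in $[0,CR/M]$.
So $\Delta_{i-1}-\Delta_i\leq CR/M^2$ for some $i\geq1$. Take $k:=il$. If
$\Psi_k(\lambda)\leq F(k)+o(R)$, then $F(k\pm l)\leq\Psi_k(\lambda)\pm l\nu(\lambda)$
gives $\Delta_i-o(R)\leq l\nu(\lambda)\leq\Delta_{i-1}+o(R)$. Any two such values
$\lambda,\lambda'$ therefore satisfy
\begin{equation}\label{eq:tie}
q\,|\nu(\lambda)-\nu(\lambda')|\leq CR/M+o(R).
\end{equation}

Next, on the event of Proposition~\ref{prop:transfer} and for
$\lambda\in\Lambda$, if one of $\PE(\hat\beta_\lambda^I)$ and
$\Psi_k(\lambda\sqrt{N/n})$ is $O(R)$, then the two differ by $o(R)$. Indeed, in
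either case $\tau_N=(1-O(LR))/\sqrt N$. In the first case, this follows from
Proposition~\ref{prop:transfer}(a) and Lemma~\ref{lem:seq}(i). In the second, it
follows from Lemma~\ref{lem:seq}(iii) as in \eqref{eq:wsmall}. Since $L^2R\to0$
and $N/n\to1$, the claim now follows from Lemma~\ref{lem:seq}(ii) and (iii) and
Proposition~\ref{prop:transfer}(b). The same two parts of Lemma~\ref{lem:seq}
show that changing a minimizer of $\Psi_k$ by a factor $1+O(1/n)$ changes
$\Psi_k$ by $o(R)$.

Consequently, $\PE_*\leq F(k)+o(R)$, so the sequence is admissible. By
Proposition~\ref{prop:transfer}(c), $\lambda':=\hat\lambda\sqrt{m/n}$ satisfies
$\Psi_k(\lambda')\leq F(k)+o(R)$. If the bound in (c) were true, we would also
have $\Psi_k(\hat\lambda)\leq F(k)+o(R)$ with probability tending to one. But
$\hat\lambda\geq(1+1/(2K))\lambda'$, and \eqref{eq:mills} gives
\begin{equation*}
q\,\big(\nu(\lambda')-\nu(\hat\lambda)\big)\geq(1-e^{-cL/K})\,q\nu(\lambda')\geq cR ,
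\end{equation*}
with $c$ independent of $M$. For large $M$, this contradicts \eqref{eq:tie}.
\end{proof}

\end{document}
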